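# Verification Is an Exponentially Costly Substitute for Money in Universally Truthful Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Payments make the efficient allocation rule of a combinatorial auction truthful. We ask how much verification is needed to take their place. The designer sees complete reports and may check each bidder with any test from an arbitrary family of $2^q$ tests. For general monotone valuations over $m$ items and any fixed number $n$ of bidders, we prove that a universally truthful mechanism without money needs $q=2^{\Omega(m)}$ to improve by any constant on the approximation ratio $n$. That ratio can be obtained by ignoring the reports. The bound survives if the mechanism may also charge nonnegative, individually rational payments taking $2^{o(m)}$ distinct values. The proof turns a truthful verification scheme into a communication protocol.

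## Introduction

A designer who cannot charge the agents may still be able to catch some of their lies. Ceppi, Kash and Frongillo (2019) asked for the minimal verification that makes a rule truthful without money, given that payments could do so. They answered geometrically, by describing which misreports must be detectable.

Behind their question is the hope that a modest amount of checking can do the work of payments. For single-minded bidders it can, since it is enough to audit the bundle that each bidder wins (Fotakis, Krysta and Ventre 2014). For richer valuations this audit fails. That leaves open whether another test would succeed, perhaps with another allocation rule and some loss of welfare.

We show that for universally truthful mechanisms and general valuations, no test with a short description succeeds. We measure verification by the number $q$ of bits needed to name the test applied to a bidder. The test may be any predicate of her true valuation, and it may be chosen after all reports have been read. We also let the designer keep some money, in the form of $P$ distinct payments per bidder, all nonnegative and individually rational.

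Giving all items to a random bidder is an $n$-approximation that uses neither verification nor money. Our main result, Theorem 2, says that this is essentially optimal unless
$$\max\{q,P\}\ \ge\ 2^{\,m/n^{O(\log n)}}.$$
On the same valuations, the VCG mechanism is exactly efficient with no verification and payments of $m+1$ bits. Thus, for fixed $n$, linearly many bits of money achieve what requires exponentially many bits of verification. Letting $n$ grow, the theorem also rules out any polylogarithmic approximation without money based on polynomially many value or demand audits.

Three further results accompany it.

- For two bidders with bounded integer values, a public tie-breaking term, and all items allocated, verification without money is polynomially equivalent to communication for the purpose of maximizing welfare (Theorem 1).
- Tests and prices can be traded against each other. For values in $[0,1]$, welfare within a small additive error of optimal is attainable once $qP$ is roughly the number of allocations (Theorem 3).
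- If $m$ is large enough in terms of $n$, the ratio $n$ remains optimal for universally truthful mechanisms without money even when every overbid on every bundle is detected (Theorem 4).

## Related Work

Partial verification goes back to Green and Laffont (1986). For combinatorial auctions in which a bidder cannot overbid on the bundle she wins, Fotakis, Krysta and Ventre (2014) give a universally truthful $O(\sqrt m)$-approximation. They prove lower bounds of $2$ for deterministic mechanisms and $5/4$ for universally truthful ones. Fadaei and Bichler (2016) prove a deterministic lower bound of $n$ for revenue in the closely related model of value-maximizing bidders. These bounds concern one particular restriction on lying, whereas our main theorem covers every family of tests of a given size. Fotakis, Tzamos and Zampetakis (2016) measure verification by the number of agents whose whole type is checked, and obtain positive results for truthfulness in expectation.

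Beating the ratio $n$ is known to require exponential communication (Nisan 2002; Nisan and Segal 2006). We borrow from that work the idea of using items to encode a common decision. Those bounds do not imply ours, because our designer receives the full reports for free. Indeed, the hard instances there have values in $\{0,1\}$, and for such bidders one audit each suffices for efficiency (see the treatment of single-valued bidders by Fadaei and Bichler 2016).

Our simulation uses the halving protocol of Aho, Ullman and Yannakakis (1983). We apply it level by level, in the spirit of Karchmer, Newman, Saks and Wigderson (1994). Dobzinski (2016) relates communication to a different feature of truthful mechanisms, the number of menus they offer.

## Preliminaries

There are $n\ge2$ bidders and $m$ items. Logarithms are in base 2. The type of a bidder is a monotone function $\theta_i$ from bundles to nonnegative reals with $\theta_i(\emptyset)=0$, taken from a finite set $\Theta$.

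We write $\Theta_m$ for the set of all types whose values are multiples of $2^{-m}$ in $[0,1]$. A mechanism for a larger domain can be restricted to $\Theta_m$, so lower bounds for $\Theta_m$ apply to it as well.

**Mechanism with Verification.** A deterministic mechanism is a triple $(f,p,T)$. At the reported profile $\theta$, bidder $i$ receives the bundle $f_i(\theta)$ and pays $p_i(\theta)$. The bundles are disjoint, and
$$0\le p_i(\theta)\le\theta_i(f_i(\theta)).$$
The *test* $T_i(\theta)\subseteq\Theta$ is the set of true types that would pass the check applied to bidder $i$. An honest bidder always passes, so $\theta_i\in T_i(\theta)$. We write $u_i(\theta)=\theta_i(f_i(\theta))-p_i(\theta)$.

**Truthfulness.** The mechanism is truthful if no undetected lie is profitable. That is, for all $\theta$ and $i$,
$$u_i(\theta_i',\theta_{-i})\ \ge\ \theta_i'(f_i(\theta))-p_i(\theta)\qquad\text{for every }\theta_i'\in T_i(\theta).\tag{1}$$
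A set $V$ of verifiable pairs, as in Ceppi, Kash and Frongillo (2019), is the special case $T_i(\theta)=\{\theta_i':(\theta_i',\theta_i)\notin V\}$.

**Bits and Prices.** The mechanism uses *$q$ bits of verification* if, for each $i$, the map $T_i$ takes at most $2^q$ values. It uses *$P$ prices* if each $p_i$ takes at most $P$ values. It is *without money* if $p\equiv0$. On $\Theta_m$, VCG has $q=0$ and $P\le2^m+1$.

**Universally Truthful Mechanism.** This is a distribution over truthful deterministic mechanisms. It uses $q$ bits and $P$ prices if each of them does. The tests and prices may differ from one to another. Its *ratio* is the least $\alpha$ such that, at every profile, the optimal welfare is at most $\alpha$ times the expectation of $\sum_i\theta_i(f_i(\theta))$.

**Protocols.** Unless stated otherwise, protocols are deterministic and have two parties, Alice and Bob. The output is determined by the transcript. The inputs consistent with a partial transcript form a *rectangle*, that is, a product of a set of rows and a set of columns.

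## From Verification to Communication

### Two bidders (informally)

Suppose that two bidders can both be served only if they agree on a number $c$. Each privately finds certain numbers acceptable. The first prefers large numbers and the second prefers small ones.

Group the profiles by the number chosen and the two tests applied, and consider the rectangle spanned by a group with number $c$. Anywhere in this rectangle, either bidder can obtain $c$ by a report that passes her test. So truthfulness must give each of them something at least as good as $c$.

Without money, rectangles with different numbers therefore cannot overlap. At a common point, the first bidder would be owed the larger number and the second the smaller. This disjointness lets the bidders find an acceptable number with little communication. Prices can reconcile the two claims, but we will see that each pair of prices adds only one more phase to the protocol.

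### Formal treatment of two bidders

The first lemma is a colored form of the argument of Aho, Ullman and Yannakakis (1983).

**Lemma 1.** *Let $Q\ge1$. Consider at most $2^Q$ colored rectangles, where rectangles of different colors are disjoint. There is a protocol with $O(Q^2)$ bits that outputs a list of $O(Q)$ colors, including the color of every rectangle that contains the input.*

*Proof.* Initially all nonempty rectangles are live. We maintain that every rectangle containing the input is live or has its color listed. Repeat the following while live rectangles remain.

If one color accounts for at least half of the live rectangles, list it and discard them.

Otherwise each live rectangle is disjoint from at least half of the live ones. It therefore shares no row with at least a quarter of them, or shares no column with at least a quarter of them. If Alice's input is a row of a live rectangle of the first kind, she names it, and the rectangles sharing no row with it are discarded. Failing that, Bob does the same with columns. If neither can name a rectangle, then no live rectangle contains the input, and the protocol stops.

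There are $O(Q)$ rounds. Each costs $O(Q)$ bits and lists at most one color. ∎

In the next lemma, $U$ should be read as the pair of utilities and $\rho(R)$ as what truthfulness promises on the rectangle $R$. The *level* of a vector in $\mathbb R^2$ is the sum of its coordinates.

**Lemma 2.** *Let $D$ be a set of input pairs, and let $U:D\to\mathbb R^2$ take at most $H$ distinct levels. Suppose there are at most $2^Q$ rectangles $R\subseteq D$, with $Q\ge 1$, each carrying a vector $\rho(R)$, such that:*

1. *$U\ge\rho(R)$ coordinatewise on $R$;*
2. *every point of $D$ lies in a rectangle $R$ with $\rho(R)$ equal to its value of $U$.*

*Suppose also that for each vector $\rho$ there is a $b$-bit protocol, the check for $\rho$, which succeeds on every point of $D$ with $U=\rho$. Then there is a protocol with $O(HQ(Q+b))$ bits that, on every point of $D$, runs a successful check for a vector whose level is at least that of $U$.*

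*Proof.* The protocol has one phase for each level, in decreasing order, and it stops at the first successful check. Let $K$ be the rectangle of inputs consistent with the transcript at the start of the phase for level $h$. We maintain that $K$ contains no point of $D$ of level above $h$.

Take the rectangles $R\cap K$ for which $\rho(R)$ has level $h$, and color each by $\rho(R)$. A point of such a rectangle has $U\ge\rho(R)$ and level at most $h$, so it has $U=\rho(R)$. Hence rectangles of different colors are disjoint. Run Lemma 1, and then run the check for each listed color.

Suppose all these checks fail. Every input with the same transcript produces the same list and the same failures. None of these inputs is a point of $D$ of level $h$, because by condition 2 its value of $U$ would have been listed, and that check would have succeeded. This preserves the invariant. It also shows that on a point of $D$ the protocol stops no later than the phase for that point's own level.

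Each phase costs $O(Q^2+Qb)$ bits. ∎

We can now compare the two resources. Number the items $1,\dots,m$ and let $\pi(S)=\sum_{g\in S}2^{-g}$. Adding $\pi$ to an integer valuation only breaks its ties. It also preserves properties such as submodularity and subadditivity.

**Theorem 1.** *Let $n=2$. Let $\mathcal V$ be a set of valuations with values in $\{0,\dots,L\}$, where $L\ge1$, and let $\Theta=\{v+\pi:v\in\mathcal V\}$.*

1. *An allocation rule computed by a $C$-bit protocol is truthful on $\Theta$ without money, using $C$ bits of verification.*
2. *Suppose a truthful deterministic mechanism on $\Theta$ uses no money and $q$ bits of verification, and always allocates all items. Then a protocol with $O(L(q+m+\log L)^2)$ bits finds, at every profile, an allocation of all items with at least the same welfare.*

*Proof.* For part 1, test whether the bidder's true type is consistent with the transcript generated by the reports. A type that passes would have generated the same transcript by reporting honestly, and so the same allocation.

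For part 2, let $D=\Theta^2$ and $U=(u_1,u_2)$. Since all items are allocated, the $\pi$ terms have a constant sum, so $U$ takes at most $2L+1$ levels. Label each profile by $(S,U,T_1,T_2)$, where $S$ is the first bidder's bundle. There are at most $2^m(L+1)^24^q$ labels.

For a label $(S,\rho,T_1,T_2)$, let $R$ be the product of the two projections of the set of profiles with that label, and put $\rho(R)=\rho$. Condition 2 of Lemma 2 is immediate.

For condition 1, let $(\theta_1,\theta_2)\in R$. Some profile $(\theta_1',\theta_2)$ has this label. Since $\theta_1$ also occurs with the label, we have $\theta_1\in T_1$ and $\theta_1(S)=\rho_1$. By (1), $u_1(\theta_1,\theta_2)\ge\rho_1$. The second bidder is symmetric.

The fractional part of $\rho_1$ is $\pi(S)$, which determines $S$. In the check for $\rho$, each party says whether her value for her side of this allocation equals her coordinate of $\rho$. Apply Lemma 2 and output the allocation whose check succeeds. ∎

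## More Than Two Bidders

With more bidders, the designer can leave some of them unserved and use their reports to guide the allocation to the rest. She can also discard items. Moreover, three bidders cannot have pairwise opposite strict preferences.

We deal with the first two difficulties by making all served bidders share one decision, and by making their types independent. For the third, we give the decision about $\log n$ coordinates of rapidly growing size, so that every pair of bidders is opposed in some coordinate. For that pair, the earlier coordinates act like a small number of prices, and the later ones can be rounded away.

### Encoding a common decision

Let $Z,N_1,\dots,N_r\ge2$ be powers of two. A *decision* is a vector $x$ with $x_d\in\{0,\dots,N_d-1\}$ for $d=1,\dots,r$. Put $\ell_d=N_1\cdots N_{d-1}$, so that $\ell_1=1$ and there are $N=\ell_{r+1}$ decisions.

Write each decision with $\log N$ bits. Create an item $(k,i,j)$ for each bit position $k$ and each ordered pair of distinct bidders $i,j$. Decision $x$ gives this item to $i$ if its $k$th bit is 0, and to $j$ otherwise. Let $S_i(x)$ be the resulting bundle of bidder $i$.

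For a fixed $x$ these bundles are disjoint. If $x\ne x'$ and $i\ne j$, then $S_i(x)$ meets $S_j(x')$. Indeed, at a bit $k$ where $x$ and $x'$ differ, both bundles contain $(k,i,j)$ or both contain $(k,j,i)$.

In each coordinate $d$, bidder $i$ has a public direction. Put $e_{i,d}(x)=x_d$ if her direction is *up*, and $e_{i,d}(x)=N_d-1-x_d$ if it is *down*. Define
$$\Delta_0=\frac1Z,\qquad \Delta_d=\frac{\Delta_{d-1}}{2ZN_d},\qquad w_i(x)=1-\frac1Z+\sum_{d=1}^r\Delta_d\,e_{i,d}(x).$$
Backward induction on $d$ gives
$$0\le\sum_{d'>d}\Delta_{d'}\,e_{i,d'}(x)\le\frac{\Delta_d}{2Z}\qquad(0\le d\le r).\tag{2}$$
So $w_i$ takes values in $[1-1/Z,1]$. It ranks decisions strictly, in the lexicographic order of $(e_{i,1},\dots,e_{i,r})$.

Each bidder privately *accepts* some decisions. Her value for a bundle $S$ is the largest $w_i(x)$ over accepted $x$ with $S_i(x)\subseteq S$, or 0 if there is no such $x$. After adding worthless items, these types belong to $\Theta_m$ provided that
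$$m\ge n(n-1)\log N\quad\text{and}\quad m\ge\log(ZN)+r\log(2Z).\tag{3}$$
A bidder is *served* if she has positive value for her bundle.

**Observation 1.** *If distinct bidders $i$ and $j$ are both served, then there is a unique decision $x$ such that their bundles contain $S_i(x)$ and $S_j(x)$. Both accept $x$, and their values are $w_i(x)$ and $w_j(x)$. Also, the welfare of any allocation is at most one plus the number of pairs of served bidders.*

*Proof.* The two bundles contain some accepted $S_i(x)$ and $S_j(x')$, and disjointness forces $x=x'$. For the same reason, neither bundle contains its owner's part of any other decision. The last claim holds because values are at most 1 and $k\le1+\binom k2$ for every integer $k\ge0$. ∎

### A useful lemma

We use the following theorem of Razborov (1992). Suppose Alice and Bob hold $s$-element subsets of $\{1,\dots,4s-1\}$ that share at most one element. Deciding whether they intersect, with public coins and error at most $1/3$, requires $\Omega(s)$ bits.

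**Lemma 3.** *Let $s\ge4$ be an integer. Let $A$ and $B$ be independent random subsets of a finite set, each containing every element independently with probability $1/s$. If a protocol with $C\ge1$ bits accepts only intersecting pairs, then it accepts $(A,B)$ with probability $O(C/s)$.*

*Proof.* Let $\gamma>0$ be the acceptance probability, and let $(X,X')$ be an instance of Razborov's problem. With public coins, choose a uniformly random map $\varphi$ from the finite set to $\{1,\dots,s^2\}$. Run the protocol on $\varphi^{-1}(X)$ and $\varphi^{-1}(X')$.

If $X$ and $X'$ are disjoint, the protocol rejects. If they share one element, then each point lies in each preimage with probability $1/s$ and in both with probability $1/s^2$, independently of the other points. The preimages are then distributed exactly as $(A,B)$.

Thus $\lceil2/\gamma\rceil$ independent runs solve Razborov's problem, and $C/\gamma=\Omega(s)$. ∎

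### Universally truthful mechanisms

**Theorem 2.** *There is an absolute constant $Z_0$ with the following property. Let*
$$c_n=n^2(10n+11)^{\lceil\log n\rceil},\qquad Z=2^{\lfloor m/c_n\rfloor},$$
*and suppose $Z\ge\max\{n,Z_0\}$. Every universally truthful mechanism on $\Theta_m$ that uses at most $Z$ bits of verification and at most $Z$ prices has ratio at least $n(1-3/Z)$. The bound holds even for expected welfare under a known distribution of independent types.*

*Proof.* Let $r=\lceil\log n\rceil$, and give the bidders distinct vectors of directions. Define recursively
$$Y_d=Z\ell_d,\qquad s_d=Y_d^{10},\qquad N_d=s_d^{\,n+1}.$$
Then $Y_{d+1}=Y_d^{10n+11}$, so $\log(ZN)=(10n+11)^r\log Z$. Hence $m\ge n^2\log(ZN)$. This implies (3), because $r\log(2Z)\le2\log(ZN)$.

Draw independent sets $A_{i,d}\subseteq\{0,\dots,N_d-1\}$, including each element independently with probability $1/s_d$. Bidder $i$ accepts $x$ if $x_d\in A_{i,d}$ for every $d$.

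The probability that $\bigcap_iA_{i,d}$ is empty is $(1-s_d^{-n})^{N_d}\le e^{-s_d}$. So with probability at least $1-1/Z$, some decision is accepted by everyone. The expected optimal welfare is therefore at least $n(1-2/Z)$.

Now fix a truthful deterministic mechanism with at most $Z$ bits and $Z$ prices. We will show that, for every pair of distinct bidders $i,j$,
$$\Pr[i\text{ and }j\text{ are both served}]=O(Z^{-4}),\tag{4}$$
with an absolute implied constant. By Observation 1 and $n\le Z$, the expected welfare is then at most $1+O(Z^{-2})$. This is at most $1+1/Z$ when $Z_0$ is large. Averaging over the support of a universally truthful mechanism gives a ratio of at least
$$\frac{n(1-2/Z)}{1+1/Z}\ge n(1-3/Z).$$

To prove (4), choose a coordinate $d$ in which $i$ and $j$ have opposite directions. Condition on all the random sets except $A=A_{i,d}$ and $B=A_{j,d}$. Write $Y$, $s$ and $\Delta$ for $Y_d$, $s_d$ and $\Delta_d$. Let
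$$D=\{(A,B):u_i(A,B)>0\text{ and }u_j(A,B)>0\}.$$
Payments are nonnegative, so both bidders are served throughout $D$.

*Step 1: profiles outside $D$.* Suppose both bidders are served, with decision $x$, at a profile outside $D$. Utilities are nonnegative, so one of them pays exactly her value. Each has at most $Z$ prices, and $w_i$ and $w_j$ are injective. Thus $x_d$ lies in a fixed set of at most $2Z$ elements. Since $x_d\in A\cap B$, this case has probability at most $2Z/s^2=O(Z^{-4})$. It remains to bound $\Pr[D]$.

*Step 2: rounding the utilities.* Consider a point of $D$ with decision $x$, and let $y=(x_1,\dots,x_{d-1})$. If bidder $i$ pays $t_i$, then by (2),
$$u_i=\Delta\big(a_i(y)+e_{i,d}(x)\big)+\xi-t_i.$$
Here $a_i(y)$ is an integer that depends only on $y$, and $0\le\xi\le\Delta/(2Z)$.

As $t$ ranges over her prices, the intervals $[-t,-t+\Delta/(2Z)]$ cover at most half of the circle $\mathbb R/\Delta\mathbb Z$. Choose a real number $\sigma_i$ whose residue lies outside all of them. Then $\lfloor(\xi-t-\sigma_i)/\Delta\rfloor$ is an integer $k_i(t)$ that does not depend on $\xi$. Define
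$$U_i=\left\lfloor\frac{u_i-\sigma_i}{\Delta}\right\rfloor=a_i(y)+e_{i,d}(x)+k_i(t_i),\tag{5}$$
and define $U_j$ in the same way. Each is a nondecreasing function of that bidder's utility.

The directions are opposite, so $e_{i,d}(x)+e_{j,d}(x)=N_d-1$. The level of $U=(U_i,U_j)$ therefore depends only on $(y,t_i,t_j)$. It takes at most $\ell_dZ^2\le Y^2$ values.

*Step 3: the rectangles.* Label each point of $D$ by $(U,x_d,T_i,T_j)$. By (5), there are at most $\ell_dN_dZ^24^Z$ labels. This is at most $2^Q$ for some $Q=O(Y^2)$.

For a label $(\rho,c,T_i,T_j)$, let $R$ be the product of the two projections of the set of points with that label. Put $\rho(R)=\rho$. Condition 2 of Lemma 2 holds by construction.

Let $(A,B)\in R$. Then there are points $(A',B)$ and $(A,B')$ with this label. From $(A,B')$ we see that $c\in A$, and that the type of bidder $i$ given by $A$ belongs to $T_i$.

Let $x$ be the decision at $(A',B)$. The type given by $A'$ accepts $x$. So does the type given by $A$, since $x_d=c\in A$ and her other sets are fixed. Applying (1) at the reported profile $(A',B)$ gives
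$$u_i(A,B)\ \ge\ w_i(x)-p_i(A',B)\ =\ u_i(A',B)\ >\ 0.$$
Symmetrically, $u_j(A,B)\ge u_j(A,B')>0$. Hence $(A,B)\in D$ and $U(A,B)\ge\rho$. This proves $R\subseteq D$ and condition 1.

*Step 4: the protocol.* Given a vector $\rho$, equation (5) leaves at most $\ell_dZ=Y$ candidates for $x_d$ at points with $U=\rho$, one for each pair $(y,t_i)$. In the check for $\rho$, Alice says which candidates belong to $A$, and Bob says whether any of those belongs to $B$. This takes at most $Y+1$ bits. It succeeds at every point of $D$ with $U=\rho$, and it never succeeds when $A\cap B=\emptyset$.

Lemma 2 now gives a protocol with $O(Y^6)$ bits that accepts every point of $D$ and accepts only intersecting pairs. By Lemma 3,
$$\Pr[D]=O(Y^6/s)=O(Y^{-4})=O(Z^{-4}).$$
This proves (4). ∎

For fixed $n$ and $\varepsilon>0$, it follows that a ratio of $n-\varepsilon$ requires $\max\{q,P\}=2^{\Omega(m)}$.

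## Trading Tests for Prices

Once the two resources together reach the number of allocations, they can be exchanged freely. The following mechanism is a rounded form of VCG. It uses prices to choose a block of allocations, and verification to choose within the block.

**Theorem 3.** *Let $K=n^m$, let $1\le B\le K$ and $E\ge1$ be integers, and let values lie in $[0,1]$. There is a truthful deterministic mechanism whose welfare is within an additive $n/E$ of optimal, and which has*
$$P\le BE+1,\qquad q=O\big((K/B)\log(E+1)+\log(KE)\big).$$

*Proof.* Put $\varepsilon=1/E$ and $\delta=\varepsilon/B$. Write $[z]_\eta$ for $z$ rounded down to a multiple of $\eta$. Fix an order on the $K$ allocations of all items, and split them into blocks $0,\dots,B-1$ of size at most $\lceil K/B\rceil$.

Give an allocation $a$ in block $b(a)$ the score
$$W(a)=\sum_j[\theta_j(a_j)]_\varepsilon+\delta\,b(a).$$
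Scores are multiples of $\delta$, and allocations in different blocks have different scores. Choose the first maximizer $a^*$. Since $\delta\,b(a)<\varepsilon$, it maximizes the rounded welfare, which gives the welfare guarantee.

Let $h_i=\max_a\big(W(a)-[\theta_i(a_i)]_\varepsilon\big)$, which does not depend on bidder $i$'s report. Charge
$$p_i=[\theta_i(a_i^*)]_\delta-W(a^*)+h_i.$$
We have $0\le W(a^*)-h_i\le[\theta_i(a^*_i)]_\varepsilon\le[\theta_i(a^*_i)]_\delta$. So $p_i$ is a multiple of $\delta$ between $0$ and $\theta_i(a_i^*)$, which bounds $P$.

The test checks the reported value of $[\theta_i(a^*_i)]_\delta$. It also checks the reported value of $[\theta_i(a_i)]_\varepsilon$ for every $a$ in the block of $a^*$. Naming $a^*$ and these numbers takes the stated number of bits.

For truthfulness, let $W$ and $a^*$ refer to the profile at which bidder $i$ is honest. Her utility there is at least $W(a^*)-h_i$. Suppose a misreport passes the test and produces $a'$. The scores in the block of $a'$ are then unchanged, so $a'$ is the first maximizer of $W$ in that block. Her utility is
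$$\theta_i(a_i')-[\theta_i(a_i')]_\delta+W(a')-h_i\ <\ \delta+W(a')-h_i.$$
If $a'$ is in the block of $a^*$, then $a'=a^*$ and she gains nothing. Otherwise $W(a')\le W(a^*)-\delta$, and she loses. ∎

## Verifying Every Overbid

A standard example of partial verification prevents overbidding on all bundles, whether won or lost. Its tests are
$$T_i(\theta)=\{\theta_i':\theta_i'(S)\ge\theta_i(S)\text{ for all }S\}.$$
There is one test for each type, so Theorem 2 does not apply. The same encoding still gives the ratio $n$, although with a much larger number of items.

**Theorem 4.** *For every $n\ge2$ and $\varepsilon>0$, and all sufficiently large $m$, every universally truthful mechanism on $\Theta_m$ with these tests and without money has ratio at least $n-\varepsilon$.*

*Proof.* Take a power of two $Z\ge\max\{n,2n/\varepsilon\}$. Use one coordinate $d$ for each pair of bidders $i<j$. In that coordinate, $j$ has direction down and every other bidder has direction up.

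By Ramsey's theorem there is a number $M_d$ such that every coloring of the pairs of an $M_d$-element set with $\ell_d$ colors has a monochromatic set of four elements. Recursively choose powers of two $N_d\ge Z^3M_d$, and let $m$ satisfy (3).

Draw each threshold $k_d$ independently and uniformly from $\{0,\dots,N_d-1\}$. In the coordinate of the pair $i<j$, bidder $i$ requires $x_d\ge k_d$ and bidder $j$ requires $x_d\le k_d$. A bidder accepts the decisions that meet all her requirements. Everyone accepts $(k_1,\dots,k_r)$, so the optimal welfare is at least $n(1-1/Z)$.

Fix a truthful deterministic mechanism, a pair $i<j$ with coordinate $d$, and all the other thresholds. Let $(k,l)$ denote the profile in which $i$ has threshold $k$ and $j$ has threshold $l$. Tightening a requirement is never an overbid. By (1), $u_i(k,l)$ is therefore nonincreasing in $k$, and $u_j(k,l)$ is nondecreasing in $l$.

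Let $J$ be the set of $k$ for which both bidders are served at $(k,k)$. For $k<l$ in $J$, we have
$$u_i(k,l)\ge u_i(l,l)>0,\qquad u_j(k,l)\ge u_j(k,k)>0.$$
So both are served at $(k,l)$, with a decision whose $d$th coordinate lies in $[k,l]$. Color the pair $\{k,l\}$ by the first $d-1$ coordinates of that decision.

Suppose $|J|\ge M_d$. Take a monochromatic set $\kappa_1<\kappa_2<\kappa_3<\kappa_4$, and let $x$ be the decision at $(\kappa_1,\kappa_4)$. Preferences are lexicographic and the first $d-1$ coordinates agree. Thus $u_i(\kappa_1,\kappa_4)\ge u_i(\kappa_3,\kappa_4)$ implies $x_d\ge\kappa_3$. Likewise, $u_j(\kappa_1,\kappa_4)\ge u_j(\kappa_1,\kappa_2)$ implies $x_d\le\kappa_2$. This is a contradiction.

Each pair is therefore served with probability at most $M_d/N_d\le Z^{-3}$. By Observation 1, the expected welfare is at most $1+1/Z$. Averaging over the support gives a ratio of at least $n(1-2/Z)\ge n-\varepsilon$. ∎

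## Application Examples

### The VCG allocation rule

Ceppi, Kash and Frongillo (2019) use VCG as their leading multi-agent example. Theorem 1 shows that removing its payments is expensive even without complementarities.

**Corollary 1.** *Let $m$ be even. Making a welfare-maximizing rule for two submodular bidders truthful without money requires $\Omega(2^{m/2}/m^{3/4})$ bits of verification, however the rule breaks ties.*

*Proof.* Following Nisan and Segal (2006), let $\mathcal V$ consist of the valuations with
- $v(S)=2|S|$ for $|S|<m/2$,
- $v(S)\in\{m-1,m\}$ for $|S|=m/2$,
- $v(S)=m$ for $|S|>m/2$.

The types $v+\pi$ are submodular and strictly increasing. An efficient rule on them therefore allocates all items and maximizes $v_1(S)+v_2(\bar S)$.

This maximum equals $2m$ exactly when some $S$ of size $m/2$ has $v_1(S)=v_2(\bar S)=m$. Deciding this is set disjointness on $\binom m{m/2}$ elements, which takes $\Omega(2^m/\sqrt m)$ bits. Theorem 1 with $L=m$ gives $m(q+m)^2=\Omega(2^m/\sqrt m)$. ∎

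### Value and demand audits

Suppose the designer can obtain the true answers to $k$ queries about each bidder, and compares them with the report. A value query asks for the value of a bundle. A demand query asks for the favorite bundle at given real item prices, with a fixed tie-breaking order. The queries may be adaptive and may depend on all reports.

**Corollary 2.** *There is a constant $c>0$ such that the following holds as $m\to\infty$, for all $2\le n\le2^{c\sqrt{\log m}}$. A universally truthful mechanism on $\Theta_m$ with at most $2^{m^{0.9}}$ value or demand audits per bidder, and at most $2^{m^{0.9}}$ prices, has ratio at least $n-o(1)$. In particular, no such mechanism has a ratio polylogarithmic in $m$ for all $n$.*

*Proof.* A test is determined by the queries asked when every answer agrees with the reports, together with those answers. A value query and its answer take $O(m)$ bits.

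On $\Theta_m$, a vector $z$ of item prices matters only through the signs of the expressions
$$\sum_{g\in S}z_g-\sum_{g\in S'}z_g-t,$$
where $S,S'$ are bundles and $t\in[-1,1]$ is a multiple of $2^{-m}$. These $2^{O(m)}$ affine functions on $\mathbb R^m$ have $2^{O(m^2)}$ sign patterns. Hence $k$ audits give $q=O(km^2)$.

Since $\log c_n=O(\log^2n)$, a small enough $c$ ensures $c_n\le m^{0.05}$. Then $Z\ge2^{m^{0.95}-1}$, and Theorem 2 applies. ∎

## Conclusion

For general valuations and a fixed number of bidders, a universally truthful mechanism needs exponentially many bits of verification, or exponentially many prices, to improve appreciably on a lottery that ignores the reports. This holds whatever the tests are. The reason is that when interests are opposed, tests that enforce truthfulness can be turned into a protocol that finds an agreement.

The lower bounds use exact truthfulness and finely separated values. They do not cover subsidies. They also do not cover mechanisms that are truthful only in expectation, including those that deter lies by keeping their audits secret.

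One quantitative question remains open. When $n$ is unrestricted, Corollary 2 gives a lower bound of $2^{\Omega(\sqrt{\log m})}$, while the mechanism of Fotakis, Krysta and Ventre (2014) achieves $O(\sqrt m)$. We do not know whether $c_n$ in Theorem 2 can be made polynomial in $n$.
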